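# The Optimal Rate of Douglas-Rachford-Type Algorithms with $m$ Sets and $k$-fold Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas-Rachford (DR) algorithms for $m$ convex sets either work in a product of about $m$ copies of the space, or avoid it by cycling through reflections. We determine the speed attainable with any number $k$ of copies, over all algorithms whose steps are built from a bounded number of projections and are Fejér-monotone for every choice of the sets. The optimal error after $N$ steps has order $N^{-\alpha}$, where $\alpha$ is an explicit function of $m$ and $k$ with values $1,\frac23,\frac47,\frac8{15},\dots,\frac12$. The product space rate $N^{-1}$ is attainable if and only if $k\ge m-1$. The cyclic projections rate $N^{-1/2}$ can be beaten if and only if $k\ge\log_2m$.

## 1 Introduction

Let $C_0,\dots,C_{m-1}$, $m\ge2$, be closed convex subsets of a real Hilbert space $\mathcal H$, with nonempty intersection $C$. The convex feasibility problem (CFP) asks for a point of $C$, given the projections $P_{C_i}$ and the reflections $\mathcal R_{C_i}=2P_{C_i}-\mathrm{Id}$. We measure the infeasibility of a point by
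$$\mathrm{Error}(x):=\max_i\ \mathrm{dist}(x,C_i).$$

After $N$ steps, cyclic projections guarantee an error of order $N^{-1/2}$; see [16] for sharp results on subspaces. For two sets, reflections do better: averages taken along the DR or Peaceman-Rachford iteration have error $O(1/N)$ [7]. Pierra's product space [15] carries this rate over to $m$ sets, at the price of iterating in $\mathcal H^m$. The number of copies of $\mathcal H$, called the *lifting*, can be lowered to $m-1$ [5, 12]. Ryu [17], for $m=3$, and Malitsky and Tam [12] proved that $m-1$ is minimal for fixed point iterations that solve general monotone inclusions using each resolvent once per step; see also [13].

That obstruction does not apply to the consistent CFP, and several DR algorithms work in $\mathcal H$ itself. The cyclic algorithm of Borwein and Tam [3] was followed by the string-averaging and block-iterative structures of Censor and Mansour [6]. Aragón Artacho, Censor and Gibali [1] showed how to cycle through the $r$-sets-DR operators
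$$\tfrac12\left(\mathrm{Id}+\mathcal R_{C_{i_r}}\cdots\mathcal R_{C_{i_1}}\right)\tag{1.1}$$
when $\operatorname{int}C\neq\emptyset$, and reported numerical gains for $r>2$. Unrestricted and randomized versions appear in [2, 11]. On the other hand, Borwein and Tam [4] observed that their method behaves more like cyclic projections than like DR, and asked about its rate. Does any of the speed of DR survive without the product space? If not, how much lifting restores it?

We answer both questions. We allow every algorithm on $\mathcal H^k$ whose steps consist of linear operations and boundedly many projections, and satisfy the Fejér inequality for every choice of the sets (Definitions 2.2 and 2.4). The operator may change from step to step, and the output may be an average. For $k\ge0$ and $d\ge1$ put
$$h(k,d):=\max\{(k_1+1)\cdots(k_d+1)\mid k_i\in\mathbb Z_{\ge0},\ k_1+\dots+k_d=k\},$$
and let $h(k,0):=1$ and $h(k,\infty):=2^k$. Note that $h(k,1)=k+1$, and that $h(k,d)$ is nondecreasing in $d$ and equals $2^k$ for $d\ge k$. For $k\geq1$ define
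$$\ell:=\min\{d\mid h(k,d)\ge m\},\qquad \alpha:=\frac1{2-2^{1-\ell}},\tag{1.2}$$
with $\ell=\infty$ and $\alpha=1/2$ if $m>2^k$. Theorems 3.7 and 4.3 together say that **the best worst-case error after $N$ steps with lifting $k$ has exact order**
$$N^{-\alpha}\,\mathrm{dist}(x^0,C).$$
The first cases are as follows.

| | $N^{-1}$ | $N^{-2/3}$ | $N^{-4/7}$ | $N^{-8/15}$ | $N^{-1/2}$ |
|---|---|---|---|---|---|
| $k=1$ | $m=2$ | | | | $m\ge3$ |
| $k=2$ | $m\le3$ | $m=4$ | | | $m\ge5$ |
| $k=3$ | $m\le4$ | $m=5,6$ | $m=7,8$ | | $m\ge9$ |
| $k=4$ | $m\le5$ | $6\le m\le9$ | $10\le m\le12$ | $13\le m\le16$ | $m\ge17$ |

Thus the minimal lifting $m-1$ reappears for the CFP as the exact condition for the full DR rate, even for nonstationary algorithms. Polynomial gains over cyclic projections begin much earlier, at $k=\lceil\log_2m\rceil$.

The upper bounds come from a new nested algorithm and need no constraint qualification. The lower bounds hold on explicit polyhedra with a common interior point, even if the algorithm chooses its operators with full knowledge of the sets. For the operators (1.1) we also remove the bound on $r$: when $m\ge3$, no combination of reflections and averaging improves on the order $N^{-1/2}$ (Theorem 4.5).

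The Fejér requirement is essential. Nesterov's method [14], applied to $\sum_i\mathrm{dist}^2(\cdot,C_i)$, has error $O(1/N)$ with two stored vectors and lies outside our class. So do extrapolated steps whose length is safe only at the current point. Our bounds also differ from memory-query trade-offs such as [19], which count bits and use separation oracles.

Several of our tools have known precursors. The multipliers in Lemma 2.5 come from the duality used in performance estimation [8, 18]. Section 3 builds on the reduced product space of Campoy [5], and on the slow rotation generated by two nearly parallel mirrors, familiar from Grover's algorithm [10]. Lemma 4.1 is a relative of the finiteness principle for Lipschitz selections of Fefferman and Shvartsman [9], whose sharp constant in $\mathbb R^k$ is also $2^k$. We do not use their theorem.

Section 2 defines the class of algorithms. Section 3 presents the nested algorithm and its rate, and Section 4 contains the lower bounds.

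## 2 Preliminaries

For a nonempty closed convex set $D$, the point $p=P_D(u)$ is characterized by
$$p\in D\quad\text{and}\quad\langle u-p,p-z\rangle\ge0\ \text{ for all }z\in D.\tag{2.1}$$
In particular, $\|\mathcal R_D(u)-z\|\le\|u-z\|$ and $\|p-z\|^2\le\|u-z\|^2-\|u-p\|^2$ for $z\in D$.

We write $|\cdot|$ for the Euclidean norm of $\mathbb R^k$, and $\|Y\|^2=\sum_i\|Y_i\|^2$ for $Y\in\mathcal H^k$. For $g\in\mathbb R^k$ and $z\in\mathcal H$, put $g\otimes z:=(g_1z,\dots,g_kz)$ and $g^\top Y:=\sum_ig_iY_i$. Real $k\times k$ matrices act on $\mathcal H^k$ in the same way.

**Theorem 2.1 (Helly).** *If any $s+1$ members, not necessarily distinct, of a finite family of convex subsets of $\mathbb R^s$ have a common point, then the whole family has one.*

**Definition 2.2.** A *scheme* with *lifting* $k$ and *length* $r\ge0$ consists of two unit vectors $g,g'\in\mathbb R^k$, called its *anchors*, and linear expressions
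$$u_j=b_j^\top Y+\sum_{i<j}c_{ji}p_i\quad(1\le j\le r),\qquad Y^+=MY+\sum_{j=1}^re_j\otimes p_j,\tag{2.2}$$
where $b_j,e_j\in\mathbb R^k$, $c_{ji}\in\mathbb R$ and $M\in\mathbb R^{k\times k}$. Applied with closed convex sets $D_1,\dots,D_r$, it maps $Y\in\mathcal H^k$ to $Y^+$, where successively $p_j=P_{D_j}(u_j)$. It is a *Fejér scheme* if, in every Hilbert space and for all such sets,
$$\|Y^+-g'\otimes z\|\le\|Y-g\otimes z\|\quad\text{for all }Y\text{ and all }z\in\textstyle\bigcap_jD_j.\tag{2.3}$$
For $r=0$, the point $z$ is arbitrary.

**Example 2.3.** Relaxed projections and the operators (1.1) are Fejér schemes with lifting $1$. The product space DR operator has lifting $m$, and the operators of [5, 12] have lifting $m-1$. They are nonexpansive and fix $(z,\dots,z)$ for $z\in C$. After rescaling they are therefore Fejér schemes with $g=g'=(1,\dots,1)/\sqrt k$. Ryu's operator [17] has $g=g'=(1,0)$. A Fejér inequality in the norm induced by any other inner product on $\mathbb R^k$ takes the form (2.3) after a change of coordinates.

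**Definition 2.4.** A *$(k,r)$-run* of $N$ steps from $x^0$ is a sequence $Y^0=g_0\otimes x^0,Y^1,\dots,Y^N$ in $\mathcal H^k$ of the following kind. Each $Y^{t+1}$ is obtained from $Y^t$ by a Fejér scheme with lifting $k$, length at most $r$ and anchors $g_t,g_{t+1}$, applied with sets taken from $C_0,\dots,C_{m-1}$. The *iterates* of the run are $x^t:=g_t^\top Y^t$. An *output* is any convex combination of the points $x^t$ and $P_{C_i}(x^t)$.

The choice of schemes and sets is unrestricted, so adaptive and random controls are covered. The coefficients in (2.2) need not be bounded. The next lemma extracts uniform estimates from (2.3) alone.

**Lemma 2.5.** *For every Fejér scheme there exist $\lambda_1,\dots,\lambda_r\in[0,1]$ such that, for arbitrary $Y,p_1,\dots,p_r,z$, with $u_j$ and $Y^+$ given by (2.2),*
$$\|Y^+-g'\otimes z\|^2\le\|Y-g\otimes z\|^2-4\sum_j\lambda_j\langle u_j-p_j,p_j-z\rangle.\tag{2.4}$$
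*Moreover, for arbitrary real data $Y\in\mathbb R^k$ and $p\in\mathbb R^r$,*
$$\lambda_j|u_j-p_j|\le|Y|+2\sum_i|p_i|\qquad(1\le j\le r).\tag{2.5}$$

**Proof.** Put $Q_0:=\|Y-g\otimes z\|^2-\|Y^+-g'\otimes z\|^2$ and $Q_j:=\langle u_j-p_j,p_j-z\rangle$. The vectors $(Q_0,\dots,Q_r)$ arising from all data in all Euclidean spaces form a convex cone, by scaling and orthogonal sums. If all $Q_j\ge0$, $j\geq1$, then by (2.1) $p_j$ is the projection of $u_j$ onto the segment $[z,p_j]$, and (2.3) gives $Q_0\ge0$. So the cone misses the open orthant $\{Q_0<0,\ Q_1,\dots,Q_r>0\}$. Separation yields nonnegative $\pi_0,\dots,\pi_r$, not all zero, with $\pi_0Q_0\ge\sum_{j\ge1}\pi_jQ_j$ for all data.

For $Y=0$ and orthonormal $p_j$, the vectors $u_j-p_j$ are linearly independent, so some $z$ makes $Q_1,\dots,Q_r$ positive. Hence $\pi_0>0$, and (2.4) holds with $\lambda_j=\pi_j/(4\pi_0)$.

Now use real data. Take $Y=0$, $p_j=1$, $z=2$, and successively $p_i=u_i$ for $i\ne j$. Then $u_j=0$, and (2.4) gives $0\le4-4\lambda_j$. Thus $\lambda_j\le1$.

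For general real data put $\gamma_j:=|Y|^2-4\sum_{i<j}\lambda_i(u_i-p_i)p_i$. Apply (2.4) with $z=0$, after replacing $p_j$ by $u_j/2$ and then successively $p_i$ by $u_i$ for $i>j$. This gives $\lambda_ju_j^2\le\gamma_j$, and so $\lambda_j|u_j|\le\sqrt{\gamma_j}$. For the original data it follows that
$$\gamma_{j+1}=\gamma_j-4\lambda_ju_jp_j+4\lambda_jp_j^2\le\left(\sqrt{\gamma_j}+2|p_j|\right)^2.$$
Hence $\sqrt{\gamma_j}\le|Y|+2\sum_{i<j}|p_i|$, which proves (2.5). ∎

## 3 The nested reflection operators and algorithm

We construct operators that imitate a reflection in the intersection of several sets, and then use them in place of reflections. For a nonempty index set $I$, let $\mathrm{Error}_I(x):=\max_{i\in I}\mathrm{dist}(x,C_i)$. This function is convex and $1$-Lipschitz.

**Definition 3.1.** An operator $G:\mathcal H\to\mathcal H$ is a *reflector for $I$ of quality $\tau$* if
$$\|Gx-z\|^2\le\|x-z\|^2-\tau^2\,\mathrm{Error}_I\!\left(\tfrac{x+Gx}2\right)^2\quad\text{for all }x\in\mathcal H,\ z\in C.\tag{3.1}$$
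It is *realized with lifting $w$ in $S$ steps* if one fixed sequence of $S$ schemes and set indices produces, for every $x$, a $(w,1)$-run from $\gamma\otimes x$ to $\gamma'\otimes Gx$. Here $\gamma$ and $\gamma'$ are the first and last anchors.

The reflection $\mathcal R_{C_i}$ is a reflector for $\{i\}$ of every quality, realized with lifting $1$ in one step.

**Definition 3.2.** Let $G$ be a reflector for $I$ of quality $\tau$, and let $g\neq g'$ be unit vectors in $\mathbb R^s$. The *move* from $g$ to $g'$ with $G$ has the *chord* $\Delta:=g'-g$ and maps $Y\in\mathcal H^s$ to
$$Y':=Y+\Delta\otimes q,\qquad\text{where}\quad q:=\frac{u+Gu}2,\quad u:=-\frac{2\Delta^\top Y}{|\Delta|^2}.\tag{3.2}$$
We call $q$ its *midpoint* and $\frac14\tau^2|\Delta|^2\,\mathrm{Error}_I(q)^2$ its *loss*.

**Lemma 3.3.** *(i) For $z\in C$, the difference $\|Y-g\otimes z\|^2-\|Y'-g'\otimes z\|^2$ is at least the loss.*

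*(ii) If $G$ is realized with lifting $w$ in $S$ steps, then the move can be performed by $S+2$ Fejér schemes of length at most $1$ and lifting $s+w-1$. The $w-1$ additional coordinates of the state and of the anchor vanish before and after the move.*

*(iii) Let $\tau=\sqrt n$. Consider at most $n$ moves with $G$, with chords $\Delta_a$ and midpoints $q_a$, whose losses add up to at most $\delta^2$, where $\delta\geq0$. Put $\beta:=\sum_a|\Delta_a|$ and $\bar q:=\beta^{-1}\sum_a|\Delta_a|q_a$. Then $\mathrm{Error}_I(\bar q)\le2\delta/\beta$.*

**Proof.** Let $v:=-\Delta/|\Delta|$ and $c:=|\Delta|/2$. Then
$$v^\top g=c,\qquad v^\top g'=-c,\qquad v^\top Y=cu,\qquad v^\top Y'=-cGu,$$
and the components orthogonal to $v$ do not change. The difference in (i) therefore equals $c^2(\|u-z\|^2-\|Gu-z\|^2)$, and (3.1) applies.

For (ii), identify the span of $v$ and the additional coordinate vectors with $\mathbb R^w$, and leave its orthogonal complement untouched. In this span the state is $cv\otimes u$ and the anchor is $cv$. First apply an orthogonal matrix that takes $v$ to $\gamma$. Then run the realization of $G$, with each of its maps $T$ replaced by $X\mapsto cT(X/c)$. Finally apply an orthogonal matrix that takes $\gamma'$ to $-v$. Each step is a Fejér scheme on the whole space, with anchors of norm one. The final state in the span is $-cv\otimes Gu$, as required.

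For (iii), convexity and the Cauchy-Schwarz inequality give
$$\beta\,\mathrm{Error}_I(\bar q)\le\sum_a|\Delta_a|\,\mathrm{Error}_I(q_a)\le\sqrt n\,(4\delta^2/n)^{1/2}=2\delta.\qquad∎$$

The next lemma merges $s+1$ reflectors using $s$ more copies of $\mathcal H$. It squares their quality, up to a constant.

**Lemma 3.4.** *Let $s\ge1$ and $n\ge2$. Let $G_0,\dots,G_s$ be reflectors for $I_0,\dots,I_s$ of quality $\sqrt n$, each realized with lifting $w$ in at most $S$ steps. Then there is a reflector for $I=\bigcup_iI_i$ of quality $n/(3\sqrt s)$, realized with lifting $w+s$ in at most $(s+1)n(S+2)$ steps.*

**Proof.** Let $f_0,\dots,f_s$ be the standard basis of $\mathbb R^{s+1}$, and put
$$\omega:=\frac{f_1+\dots+f_s}{\sqrt s},\qquad\theta:=\frac\pi{2n},\qquad g(\varphi):=-\cos\varphi\,f_0+\sin\varphi\,\omega.$$
Start with the anchor $g(0)=-f_0$ and the state $-f_0\otimes x$. For $a=1,\dots,n$ do the following.

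- Move from $g(2(a-1)\theta)$ to $g(-2a\theta)$ with $G_0$. The chord is $2\sin((2a-1)\theta)\,(\sin\theta\,f_0-\cos\theta\,\omega)$.
- If $a<n$, change the signs of coordinates $1,\dots,s$ of the anchor one at a time, using a move with $G_i$ for coordinate $i$. The chords are $2s^{-1/2}\sin(2a\theta)f_i$, and the anchor arrives at $g(2a\theta)$.

For each $i$, the chords of the moves with $G_i$ are positive multiples of one unit vector. Let $\beta_i$ be their total length and let $\bar q_i$ be the weighted mean of their midpoints, as in Lemma 3.3(iii). The last anchor is $g(-\pi)=f_0$, so all the chords add up to $2f_0$. Consequently
$$\beta_0=\frac2{\sin\theta},\qquad\beta_1=\dots=\beta_s=\beta:=\frac{2\cot\theta}{\sqrt s}.$$
Since $\tan\theta\le4\theta/\pi=2/n$, we have $\beta_0\ge\beta\ge n/\sqrt s$. By (3.2), the final state is
$$f_0\otimes(2\bar q_0-x)+\beta\sum_{i=1}^sf_i\otimes(\bar q_i-\bar q_0).$$
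Define $Gx:=2\bar q_0-x$. Erasing coordinates $1,\dots,s$ is a Fejér scheme of length $0$. There are fewer than $(s+1)n$ moves, so Lemma 3.3(ii) gives the stated realization.

For $z\in C$, Lemma 3.3(i) yields
$$\beta^2\sum_{i=1}^s\|\bar q_i-\bar q_0\|^2+(\text{total loss})\le\|x-z\|^2-\|Gx-z\|^2=:\delta^2.$$
Thus $\|\bar q_i-\bar q_0\|\le\delta/\beta$. By Lemma 3.3(iii), also $\mathrm{Error}_{I_i}(\bar q_i)\le2\delta/\beta$ for $0\le i\le s$. Hence $\mathrm{Error}_I(\bar q_0)\le3\sqrt s\,\delta/n$. This is (3.1), because $\bar q_0=(x+Gx)/2$. ∎

Suppose now that $\ell<\infty$, and choose $k_1+\dots+k_\ell=k$ with $\prod_i(k_i+1)\ge m$. All the $k_i$ are positive, by the minimality of $\ell$. We claim that for $0\le d<\ell$ and $\tau\ge1$, every nonempty set of at most $\prod_{i\le d}(k_i+1)$ indices has a reflector of quality $\tau$, realized with
$$\text{lifting }\ 1+k_1+\dots+k_d\quad\text{in}\quad O\big(\tau^{2-2^{1-d}}\big)\ \text{ steps}.\tag{3.3}$$
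The implied constants depend only on $k$. For $d=0$ take a reflection. For $d\ge1$, cover the index set by $k_d+1$ nonempty subsets, possibly overlapping, of the size allowed at level $d-1$. Apply Lemma 3.4 with $s=k_d$ and $n=\lceil3\sqrt s\,\tau\rceil$. The number of steps is $O\big(n(\sqrt n)^{2-2^{2-d}}\big)=O\big(n^{2-2^{1-d}}\big)$, which proves the claim.

At the outermost level the coordinate $f_0$ is not needed.

**Algorithm 3.5. The nested reflection algorithm**

**Step 0:** Given $x^0\in\mathcal H$ and $n\ge1$, put $s:=k_\ell$. Cover $\{0,\dots,m-1\}$ by nonempty sets $I_0,\dots,I_s$ of size at most $\prod_{i<\ell}(k_i+1)$. Let $G_0,\dots,G_s$ be their reflectors of quality $\sqrt n$ from (3.3), with $d=\ell-1$. Put $\omega:=(1,\dots,1)/\sqrt s\in\mathbb R^s$ and $Y:=\omega\otimes x^0$.

**Step 1:** Move from $\omega$ to $-\omega$ with $G_0$. Then, for $i=1,\dots,s$, change the sign of coordinate $i$ of the anchor by a move with $G_i$.

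**Step 2:** Once Step 1 has been performed $n$ times, return the mean $\bar x$ of the midpoints of the $n$ moves with $G_0$.

**Example 3.6.** If $k=m-1$, the $G_i$ are reflections and Algorithm 3.5 is the ergodic Peaceman-Rachford iteration in the reduced product space of [5]. The first new case is $m=4$, $k=2$. Here $G_0$ alternates $O(\sqrt n)$ projections onto $C_0$ and $C_1$, using the second copy of $\mathcal H$, and then erases that copy. The operator $G_1$ does the same for $C_2$ and $C_3$. Alternating them $n$ times costs $O(n^{3/2})$ projections and, as we now show, gives error $O(1/n)$.

**Theorem 3.7.** *Let $m\ge2$ and $k\ge1$, and let $\alpha$ be as in (1.2). For every $N\ge1$ there are schemes, set indices and averaging weights, depending only on $m,k,N$, with the following property. For every consistent CFP with $m$ sets and every $x^0$, they define a $(k,1)$-run of at most $N$ steps whose output satisfies*
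$$\mathrm{Error}(\bar x)\le K\,N^{-\alpha}\,\mathrm{dist}(x^0,C),$$
*where $K$ depends only on $m$ and $k$.*

**Proof.** Put $z:=P_C(x^0)$ and $\delta:=\|x^0-z\|$. For bounded $N$ the output $x^0$ suffices, so we may assume that $N$ is large.

Let $\ell<\infty$. By Lemma 3.3(ii) and (3.3), Algorithm 3.5 is a run with lifting $k_1+\dots+k_\ell=k$ and $O(n^{2-2^{1-\ell}})=O(n^{1/\alpha})$ steps. In a move from $\omega$ to $-\omega$, the points $u$ and $G_0u$ are the iterates before and after the move. So $\bar x$ is an output.

Let $\bar q_i$ be the mean of the midpoints of the moves with $G_i$, so that $\bar x=\bar q_0$. By (3.2), the final state $Y$ satisfies
$$Y-\omega\otimes x^0=\beta\,(\bar q_1-\bar q_0,\dots,\bar q_s-\bar q_0),\qquad\beta:=2n/\sqrt s.$$
By Lemma 3.3(i), $\|Y-\omega\otimes z\|\le\delta$ and the total loss is at most $\delta^2$. The first fact gives $\|\bar q_i-\bar q_0\|\le2\delta/\beta$. The chords of each $G_i$ have total length at least $\beta$, so the second gives $\mathrm{Error}_{I_i}(\bar q_i)\le2\delta/\beta$. Therefore $\mathrm{Error}(\bar x)\le2\sqrt s\,\delta/n$. It remains to take $n$ of order $N^\alpha$.

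If $\ell=\infty$, perform $n=\lfloor N/m\rfloor$ sweeps of cyclic projections in one coordinate. Then $\sum_t\|x^{t+1}-x^t\|^2\le\delta^2$. The error at the start of a sweep is at most the sum of the step lengths in that sweep. By convexity and the Cauchy-Schwarz inequality, the mean of these $n$ starting points has error at most $\delta\sqrt{m/n}$. ∎

## 4 Lower bounds

We use sets whose sections by one hyperplane have no common point, although any $m-1$ of these sections do. A state in $\mathcal H^k$ detects only $k$ directions, and Helly's theorem provides a point that looks feasible in those directions. The Fejér inequality then holds the state near this false solution. The difficulty is that the false solution must change with the state. The following lemma bounds the cost of these changes. We use the conventions $\infty-1=\infty$ and $2^{-\infty}=0$.

**Lemma 4.1.** *Let $k\ge0$, $d\in\{0,1,\dots,\infty\}$ and $\rho,\mu\in(0,1]$. There is a constant $K=K(k,d,\rho,\mu)$ with the following property.*

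*Let $A_0,\dots,A_{m-1}$ be compact convex subsets of the closed unit ball $B$ of a Euclidean space $E$. Assume that any $h(k,d)$ of them, not necessarily distinct, have a common point. Let $\Gamma_0,\dots,\Gamma_n$ be positive semidefinite operators on $E$ of rank at most $k$ and norm at most $\sigma^2$, where $\sigma\ge1$. Put*
$$|a|_t:=\langle\Gamma_ta,a\rangle^{1/2},\qquad\delta_t:=\|\Gamma_{t+1}-\Gamma_t\|,\qquad\eta_t(a):=\max_i\min_{a'\in A_i+\rho B}|a-a'|_t.$$
*Then there are $a_0,\dots,a_n\in A_0+\rho B$ such that*
$$J:=\sum_{t=0}^n\eta_t(a_t)+\sum_{t=0}^{n-1}|a_{t+1}-a_t|_{t+1}\le\mu\sum_{t=0}^{n-1}\delta_t+K(n+1)\,\sigma^{2^{-d}}.\tag{4.1}$$

**Proof.** Fix $a^*\in A_0$. The constant choice $a_t=a^*$ gives $J=0$ if $k=0$, and it always gives $J\le2\sigma(n+1)$, which settles $d=0$. We let $k,d\ge1$ and argue by induction on $k$, for all $d,\rho,\mu$ at once. Put
$$\Lambda:=1+32/\rho^2,\qquad\tau_0:=12\Lambda^k/\mu.$$

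*Division into blocks.* We divide $\{0,\dots,n\}$ into consecutive blocks $\{t_0,\dots,t_1\}$. Given $t_0$, let $\tau:=\|\Gamma_{t_0}\|^{1/2}$. If $\tau\le\tau_0$, we call the block *small* and set $t_1:=t_0$ and $a_{t_0}:=a^*$. Then $\eta_{t_0}(a_{t_0})\le2\tau_0$. Otherwise the block is *large*. We then put $D:=12\tau/\mu$ and let $t_1\le n$ be maximal with $\sum_{t_0\le t<t_1}\delta_t\le D$. Note that $\tau^2>D\Lambda^k$. We now choose the points $a_t$ in a large block.

*Elimination of the leading directions.* Since $\Gamma_{t_0}$ has at most $k$ nonzero eigenvalues, there is $\beta\in\{D,D\Lambda,\dots,D\Lambda^k\}$ such that $(\beta,\Lambda\beta]$ contains none of them. Let $V$ be the span of the eigenvectors with eigenvalues above $\beta$, and put $W:=V^\perp$ and $s:=\dim V$. Then $1\le s\le k$, because $\tau^2>\beta$. Throughout the block $\|\Gamma_t-\Gamma_{t_0}\|\le\beta$, so
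$$|v|_t^2\ge\frac{32\beta}{\rho^2}\|v\|^2\quad(v\in V),\qquad|w|_t^2\le2\beta\|w\|^2\quad(w\in W).\tag{4.2}$$
For $w\in W$, let $U_tw$ be the unique minimizer of $|\cdot|_t$ on $w+V$. The map $U_t$ is linear, and $U_tw$ is $\Gamma_t$-orthogonal to $V$. Hence $|U_tw-w|_t\le|w|_t$, and (4.2) gives
$$\|U_tw-w\|\le\tfrac\rho4\|w\|,\qquad\|U_t\|^2\le2.\tag{4.3}$$
Consider the Schur complements $\widehat\Gamma_t:=U_t^*\Gamma_tU_t$ on $W$. Their norms are at most $2\beta$. Their ranks are at most $k-s$, since the decomposition $E=V\oplus U_tW$ is $\Gamma_t$-orthogonal and $\Gamma_t$ is definite on $V$. For $t_0\le t<t_1$, minimality gives
$$|U_{t+1}w|_{t+1}^2\le|U_tw|_{t+1}^2\le|U_tw|_t^2+2\delta_t\|w\|^2,$$
and the same holds with the two times interchanged. Consequently
$$\|\widehat\Gamma_{t+1}-\widehat\Gamma_t\|\le2\delta_t,\qquad|U_tw-U_{t+1}w|_{t+1}^2=|U_tw|_{t+1}^2-|U_{t+1}w|_{t+1}^2\le4\delta_t\|w\|^2.\tag{4.4}$$

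*Choice of a slice.* Let $h':=h(k-s,d-1)$. The definition of $h$ gives $(s+1)h'\le h(k,d)$; for $d=\infty$ this is $s+1\le2^s$. So any $s+1$ of the convex sets
$$P_V\Big(\bigcap_{i\in I}A_i\Big),\qquad1\le|I|\le h',$$
have a common point. By Theorem 2.1, some $y\in V$ belongs to all of them. The slices $\widehat A_i:=\{w\in W\mid y+w\in A_i\}$ are therefore compact convex subsets of the unit ball $B_W$ of $W$, and any $h'$ of them have a common point.

Apply the induction hypothesis to these slices and to $\widehat\Gamma_{t_0},\dots,\widehat\Gamma_{t_1}$, with the parameters $(k-s,d-1,\rho/2,\mu/8)$ and
$$\widehat\sigma^2:=24\Lambda^k\sigma/\mu\ge\max\{1,2\beta\}.$$
It gives points $w_t\in\widehat A_0+\frac\rho2B_W$. Define $a_t:=y+U_tw_t$. Points of $\widehat A_i+\frac\rho2B_W$ have norm at most $3/2$, so (4.3) implies
$$y+U_t\big(\widehat A_i+\tfrac\rho2B_W\big)\subseteq A_i+\rho B\qquad\text{for all }i.$$
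Thus $a_t\in A_0+\rho B$, and $\eta_t(a_t)$ is at most the corresponding quantity for $w_t$ and $\widehat\Gamma_t$. By (4.4),
$$|a_{t+1}-a_t|_{t+1}\le|U_{t+1}(w_{t+1}-w_t)|_{t+1}+3\sqrt{\delta_t},$$
and the first term on the right is the $\widehat\Gamma_{t+1}$-seminorm of $w_{t+1}-w_t$. Also, $\widehat\sigma^{2^{1-d}}$ is a constant multiple of $\sigma^{2^{-d}}$. So the terms of $J$ inside the block add up to at most
$$\sum_{t_0\le t<t_1}\Big(\frac\mu4\delta_t+3\sqrt{\delta_t}\Big)+K'(t_1-t_0+1)\,\sigma^{2^{-d}},\tag{4.5}$$
where $K'$ depends only on $k,d,\rho,\mu$.

*Passage between blocks.* Let a block of either kind end at $t_1<n$. All the $a_t$ have norm at most $2$, and $\|\Gamma_{t_1+1}\|\le2\tau^2+\delta_{t_1}$. Therefore
$$|a_{t_1+1}-a_{t_1}|_{t_1+1}\le6\tau+4\sqrt{\delta_{t_1}}.$$
For a small block, $6\tau\le6\tau_0$. For a large block, the maximality of $t_1$ gives $6\tau=\mu D/2\le\frac\mu2\sum_{t=t_0}^{t_1}\delta_t$. Adding these bounds and (4.5) over all blocks, we get
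$$J\le\sum_{t<n}\Big(\frac{3\mu}4\delta_t+4\sqrt{\delta_t}\Big)+(n+1)\big(K'\sigma^{2^{-d}}+8\tau_0\big).$$
The inequality $4\sqrt{\delta_t}\le\mu\delta_t/4+16/\mu$ now yields (4.1). ∎

We turn to the hard problems. Let $E:=\mathbb R^m$, with coordinates indexed by $0,\dots,m-1$, and regard it as the hyperplane $E\times\{0\}$ of $\mathcal H:=E\times\mathbb R$. For $L\ge1$ define the polyhedra
$$C_i:=\Big\{(a,\xi)\in[-2,2]^m\times\mathbb R\ \Big|\ a_i\le\frac1{4m},\ \ \sum_ja_j+\frac\xi L\ge\frac34\Big\}.\tag{4.6}$$
The point $(0,L)$ is interior to $C$, and every point of $C$ has $\xi\ge L/2$. Moreover,
$$\mathrm{dist}(x,C)\le3mL\,\mathrm{Error}(x)\qquad\text{for all }x\in\mathcal H.\tag{4.7}$$
To see this, let $x=(a,\xi)$ have error $\varepsilon$. Each $a_i$ is within $\varepsilon$ of some $a_i'\in[-2,1/(4m)]$, and $\sum_ja_j+\xi/L\ge3/4-m\varepsilon$. Hence $(a',\xi+2mL\varepsilon)\in C$, which gives (4.7). Since $\mathrm{dist}(0,C)\ge L/2$, it follows that
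$$\|x\|\le\frac L4\quad\Longrightarrow\quad\mathrm{dist}(x,C)\ge\frac{\mathrm{dist}(0,C)}2\quad\text{and}\quad\mathrm{Error}(x)\ge\frac{\mathrm{dist}(0,C)}{6mL}.\tag{4.8}$$

Let $A_i:=\{a\in E\mid a\ge0,\ \sum_ja_j=1,\ a_i=0\}$ be the facets of the standard simplex. They lie in the unit ball $B$ of $E$, and any $m-1$ of them share a vertex. With $\rho:=1/(8m)$ and $R:=2\sqrt m$ we have, for every $L$,
$$A_i+2\rho B\subseteq C_i,\qquad\|P_E(p)\|\le R\quad\text{for all }p\in C_i.\tag{4.9}$$

**Lemma 4.2.** *Let $k,r,N\ge1$. Every $(k,r)$-run of $N$ steps from $x^0=0$ on the sets (4.6) satisfies $\max_t\|Y^t\|\le K_1N^\alpha$, where $K_1$ depends only on $m,k,r$.*

**Proof.** Let the maximum be $\sigma=\|Y^n\|$. We may assume that $\sigma\ge8$. Define $Z_t:E\to\mathbb R^k$ by $Z_tb:=(\langle Y_i^t,b\rangle)_{i=1}^k$, and put $\Gamma_t:=Z_t^*Z_t$. These operators have rank at most $k$ and norm at most $\sigma^2$. We use the notation of Lemma 4.1, so $|b|_t=|Z_tb|$.

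For the step from $Y^t$ to $Y^{t+1}$, let $u_j,p_j$ be as in Definition 2.2 and $\lambda_j$ as in Lemma 2.5. Put
$$\nu_j:=P_E(u_j-p_j),\qquad F_t:=\sum_j\lambda_j\|\nu_j\|.$$
For $b\in E$, apply Lemma 2.5 to the real data $Z_tb$ and $(\langle p_j,b\rangle)_j$, with $z=0$. In view of (4.9), inequalities (2.4) and (2.5) give
$$|b|_{t+1}^2\le|b|_t^2+4RF_t\|b\|^2,\qquad\lambda_j|\langle\nu_j,b\rangle|\le|b|_t+2rR\|b\|.\tag{4.10}$$
By the first of these, the $m$ eigenvalues of $\Gamma_{t+1}-\Gamma_t$ are at most $4RF_t$. The sum of their absolute values is therefore at most $8mRF_t-\operatorname{tr}(\Gamma_{t+1}-\Gamma_t)$. Since $\Gamma_0=0$ and $\operatorname{tr}\Gamma_n\ge0$,
$$\sum_{t<n}\delta_t\le8mR\sum_{t<n}F_t.\tag{4.11}$$

Next, for $a\in E$ with $\|a\|\le2$, consider
$$\Phi_t(a):=\|Y^t-g_t\otimes a\|^2-\|a\|^2=\|Y^t\|^2-2\langle g_t,Z_ta\rangle.$$
Suppose that $p_j=P_{C_i}(u_j)$, and choose $a'\in A_i+\rho B$ with $|a-a'|_t\le\eta_t(a)$. By (4.9), $a'+\rho B\subseteq C_i$, so (2.1) gives $\langle u_j-p_j,p_j-a'\rangle\ge\rho\|\nu_j\|$. The second inequality in (4.10), with $b=a-a'$ and $\|b\|\le4$, then yields
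$$\lambda_j\langle u_j-p_j,p_j-a\rangle\ge\rho\lambda_j\|\nu_j\|-\eta_t(a)-8rR.$$
Inequality (2.4) holds for every $z$, feasible or not. With $z=a$ it gives
$$\Phi_{t+1}(a)\le\Phi_t(a)-4\rho F_t+4r\,\eta_t(a)+32r^2R.\tag{4.12}$$

By (1.2), $h(k,\ell-1)\le m-1$, also when $\ell=\infty$. So Lemma 4.1 applies to the facets $A_i$, with $d=\ell-1$ and $\mu=\rho/(8mrR)$. Let $a_0,\dots,a_n$ be the points it provides. We have $\Phi_0=0$ and
$$\Phi_{t+1}(a_{t+1})\le\Phi_{t+1}(a_t)+2|a_{t+1}-a_t|_{t+1}.$$
Summing this inequality and (4.12) over $t<n$, we obtain
$$\Phi_n(a_n)\le-4\rho\sum_{t<n}F_t+4rJ+32r^2Rn.$$
By (4.1), (4.11) and the choice of $\mu$,
$$4rJ\le4\rho\sum_{t<n}F_t+4rK(n+1)\,\sigma^{2^{1-\ell}}.$$
The sums of the $F_t$ cancel. On the other hand, $\Phi_n(a_n)\ge\sigma^2-4\sigma\ge\sigma^2/2$. Hence $\sigma^{2-2^{1-\ell}}\le(16rK+64r^2R)N$, which is the assertion. ∎

**Theorem 4.3.** *Let $m\ge2$ and $k,r\ge1$, and let $\alpha$ be as in (1.2). There is $c=c(m,k,r)>0$ with the following property. For every $N\ge1$ there are $m$ polyhedra in $\mathbb R^{m+1}$ with a common interior point, and a point $x^0\notin C$, such that every output $\bar x$ of every $(k,r)$-run of at most $N$ steps from $x^0$ satisfies*
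$$\mathrm{Error}(\bar x)\ge c\,N^{-\alpha}\,\mathrm{dist}(x^0,C).$$

**Proof.** Take the sets (4.6) with $L:=4(K_1+2)N^\alpha$, and $x^0:=0$. By Lemma 4.2, $\|x^t\|\le K_1N^\alpha$. Each $C_i$ contains a point of norm at most $1$, so $\|P_{C_i}(x^t)\|\le\|x^t\|+2$. Hence $\|\bar x\|\le L/4$, and (4.8) applies. ∎

The same exponents govern linear convergence. Call the CFP *$\kappa$-regular* if $\mathrm{dist}(x,C)\le\kappa\,\mathrm{Error}(x)$ for all $x$.

**Corollary 4.4.** *Fix $m\ge2$ and $k,r\ge1$. The number of steps that a $(k,r)$-run needs, in the worst case over $\kappa$-regular problems and starting points $x^0\notin C$, to produce an output with $\mathrm{dist}(\bar x,C)<\frac12\mathrm{dist}(x^0,C)$ has exact order $\kappa^{2-2^{1-\ell}}$ as $\kappa\to\infty$.*

**Proof.** For the upper bound, choose $N$ in Theorem 3.7 so that $\kappa KN^{-\alpha}<1/2$. For the lower bound, take (4.6) with $L=\kappa/(3m)$, which is $\kappa$-regular by (4.7). The preceding proof and (4.8) show that success requires $4(K_1+2)N^\alpha>L$. ∎

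Some bound on $r$ is necessary in Theorem 4.3, because a single long scheme could run a product space algorithm internally. For algorithms built from reflections and averages, no such bound is needed. Define
$$\mathcal S_0:=\{x^0\},\qquad\mathcal S_{t+1}:=\operatorname{conv}\Big(\mathcal S_t\cup\bigcup_i\mathcal R_{C_i}(\mathcal S_t)\Big).$$
The set $\mathcal S_N$ contains every point that can be computed in $N$ parallel rounds of reflections and convex combinations, with unlimited storage. This covers the operators (1.1) with arbitrary and varying $r$, all controls, relaxed projections, and the string-averaging and block-iterative DR algorithms.

**Theorem 4.5.** *Let $m\ge3$. There is $c=c(m)>0$ such that, for every $N\ge1$, the sets (4.6) with a suitable $L$ and $x^0=0$ satisfy*
$$\mathrm{Error}(x)\ge c\,N^{-1/2}\,\mathrm{dist}(x^0,C)\qquad\text{for all }x\in\mathcal S_N.$$

**Proof.** For $x\in\mathcal H$, the intervals $\{\langle x,a\rangle\mid a\in A_i\}$ intersect pairwise, since $m\ge3$. So their intersection is a nonempty interval, with midpoint
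$$\phi(x):=\tfrac12\Big(\max_i\min_{a\in A_i}\langle x,a\rangle+\min_i\max_{a\in A_i}\langle x,a\rangle\Big).$$
The function $\phi$ is odd and satisfies $|\phi(x)-\phi(x')|\le\|P_E(x-x')\|$. Put $\Psi(x):=\|x\|^2-2\phi(x)$.

Let $p=P_{C_i}(x)$ and $x'=2p-x$, and choose $a\in A_i$ with $\langle x,a\rangle=\phi(x)$. From $\|x'-a\|\le\|x-a\|$ we get $\|x'\|^2-2\langle x',a\rangle\le\Psi(x)$. By (4.9),
$$\langle x',a\rangle=2\langle p,a\rangle+\phi(-x)\le\phi(x')+4R.$$
Hence $\Psi(x')\le\Psi(x)+8R$.

Next let $\bar x=\sum_jw_jx_j$ be a convex combination, and put $v:=\big(\sum_jw_j\|x_j-\bar x\|^2\big)^{1/2}$. Then
$$\Psi(\bar x)\le\sum_jw_j\Psi(x_j)-v^2+2v\le\sum_jw_j\Psi(x_j)+1.$$
By induction, $\|x\|^2-2\|x\|\le\Psi(x)\le(8R+1)N$ on $\mathcal S_N$. Thus (4.8) applies with $L=8+4\sqrt{(8R+1)N}$. ∎

**Remark 4.6.** (i) Theorem 4.5 is compatible with the experiments in [1], where $r>2$ saved a factor of about two. It shows that no choice of $r$ gives a better worst-case order than cyclic projections, even under the interior point assumption made there.

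(ii) As usual for ergodic rates, the mean in Algorithm 3.5 is kept in an accumulator that the iteration never reads, and this is not counted in the lifting. The lower bound allows the same accumulator. We do not know whether the last iterate can attain the same exponents with lifting $k$. We have also not determined the best dependence of the constants on $m$ and $k$.

## References

[1] F. J. Aragón Artacho, Y. Censor and A. Gibali, The cyclic Douglas-Rachford algorithm with $r$-sets-Douglas-Rachford operators, *Optim. Methods Softw.* 34 (2019).

[2] K. Barshad, A. Gibali and S. Reich, Unrestricted Douglas-Rachford algorithms for solving convex feasibility problems in Hilbert space, arXiv:2204.00275.

[3] J. M. Borwein and M. K. Tam, A cyclic Douglas-Rachford iteration scheme, *J. Optim. Theory Appl.* 160 (2014).

[4] J. M. Borwein and M. K. Tam, The cyclic Douglas-Rachford method for inconsistent feasibility problems, arXiv:1310.2195.

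[5] R. Campoy, A product space reformulation with reduced dimension for splitting algorithms, *Comput. Optim. Appl.* 83 (2022).

[6] Y. Censor and R. Mansour, New Douglas-Rachford algorithmic structures and their convergence analyses, *SIAM J. Optim.* 26 (2016).

[7] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.

[8] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.* 145 (2014).

[9] C. Fefferman and P. Shvartsman, Sharp finiteness principles for Lipschitz selections, *Geom. Funct. Anal.* 28 (2018).

[10] L. K. Grover, A fast quantum mechanical algorithm for database search, *Proc. 28th ACM Symposium on Theory of Computing* (1996).

[11] D. Han, Y. Su and J. Xie, Randomized Douglas-Rachford methods for linear systems: improved accuracy and efficiency, *SIAM J. Optim.* 34 (2024).

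[12] Y. Malitsky and M. K. Tam, Resolvent splitting for sums of monotone operators with minimal lifting, *Math. Program.* 201 (2023).

[13] M. Morin, S. Banert and P. Giselsson, Frugal splitting operators: representation, minimal lifting, and convergence, arXiv:2206.11177.

[14] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27 (1983).

[15] G. Pierra, Decomposition through formalization in a product space, *Math. Program.* 28 (1984).

[16] S. Reich and R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.

[17] E. K. Ryu, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, *Math. Program.* 182 (2020).

[18] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, *SIAM J. Optim.* 30 (2020).

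[19] J. Yu and M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320.
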